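\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\pd}{\partial}
\newcommand{\const}{\mathrm{const}}
\newcommand{\step}[2]{\par\medskip\noindent{\sc Step~#1}: {\em #2.}\ }
\newcommand{\result}[2]{\par\medskip\noindent{\bf #1. }{\em #2}\par\medskip}

\begin{document}

\begin{center}
\LARGE Which target forms have a base geometry?\\[1mm]
\Large Riemannian metrics with geodesics similar to a given plane curve
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
In the geodesic model of geometric--optical illusions the target figure is a geodesic of a ``base'' geometry, Euclidean for straight lines and hyperbolic for circles. We determine which other forms can be treated in this way. Call a smooth Riemannian metric on a plane domain a base geometry for a smooth curve $\Gamma$ if an open set of its geodesics consists, locally, of curved arcs similar to arcs of $\Gamma$. We prove that such a metric exists if and only if $\Gamma$ contains a curved arc from an explicit list. The list consists of the graphs of the solutions of $\eta''=\pm\eta^\gamma$ and three further curves, drawn in any affine coordinates, and of four curves drawn in any affine coordinates of the log-polar plane. We also determine the forms that have a conformal base geometry. The main step is a symmetry principle: a form that has a base geometry also has one whose geodesics are permuted by a two-parameter group of similarities. Among analytic ovals of positive curvature, only the ellipses have a base geometry, and only the circles have a conformal one.

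\smallskip\noindent
{\em Keywords}: Beltrami's theorem, differential Galois group, geodesic, geometric--optical illusions, projective structure, Riemannian geometry, similarity
\end{abstract}

% ----------------------------------------------------------------------
\section{Introduction}

A straight line drawn across a fan of rays looks bent, and a circle drawn across the same fan looks dented (Hering, 1861; Orbison, 1939). Ehm and Wackermann (2012, 2016) gave a common description of these geometric--optical illusions. The {\em target} is regarded as a geodesic of a {\em base geometry}, the surrounding {\em context} perturbs that geometry, and the percept is a geodesic of the perturbed metric. Straight targets call for the Euclidean plane, and circular targets for Poincar\'e's half plane. The two authors proposed this scheme for more general targets, mentioning the conics, and left open how a base geometry is to be found for a given form.

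For a single arc the question is empty, since an embedded arc can be straightened by a diffeomorphism. In the two known cases much more is true: if the endpoints of the target are moved a little, the geodesic joining them has the same form again. A requirement of this kind, together with a theorem of Khovanskii (1980), led Ehm and Wackermann to the hyperbolic plane. We take its local version as the definition of a base geometry, and so arrive at a question of classical type. {\em For which curves $\Gamma$ is there a Riemannian metric whose geodesics are similar to arcs of $\Gamma$?}

The metrics have been studied for particular forms: straight lines (Beltrami, 1865), parabolas (Kasner, 1905), and circles (Segre, 1949; Khovanskii, 1980). Further examples are familiar from the calculus of variations, such as the cycloids of the brachistochrone problem and the catenaries. In the present paper both the metric and the form are unknown, and neither is assumed to be algebraic, analytic, or symmetric. We find all the forms. The classification is local, in that it identifies an arc of $\Gamma$; an analytic curve is of course determined by such an arc.

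Section~2 contains the definitions, the three theorems, and their derivation from five propositions which are proved in the appendices. Section~3 applies the results to particular targets. Section~4 discusses the relation to earlier work and the consequences for modeling.

% ----------------------------------------------------------------------
\section{Mathematical model}

\subsection{Preliminary remarks}

We identify the drawing plane with $\C$ and write $z=x+iy$. A {\em line element} $(z,\theta)$ is a point together with the direction $e^{i\theta}$. Curvature always means signed Euclidean curvature, and an arc is {\em curved} if its curvature vanishes nowhere. Similarities may reverse the orientation. Throughout, $\Gamma$ is a smooth regular plane curve.

\result{Definition}{A smooth Riemannian metric on an open set $U\subset\C$ is a base geometry for $\Gamma$ if there is a non-empty open set $\mathcal O$ of line elements such that the geodesic through each $(z,\theta)\in\mathcal O$ is, near $z$, similar to a curved arc of $\Gamma$.}

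Nothing is required of the remaining geodesics. This allows, for instance, for the vertical lines of the Poincar\'e model. A base geometry is {\em conformal} if its line element has the form $e^{u(z)}|dz|$. Ehm and Wackermann (2016) ask for conformality because the illusions depend on the angles between target and context. We treat both the general and the conformal case.

\subsection{Curvature laws}

Along a geodesic the acceleration is a quadratic form in the velocity. Hence the curvature $\kappa(z,\theta)$ of the geodesic through $(z,\theta)$ is a cubic form in $(\cos\theta,\sin\theta)$,
\begin{equation}\label{law}
\kappa=\kappa_3(z)e^{3i\theta}+\kappa_1(z)e^{i\theta}+\bar\kappa_1(z)e^{-i\theta}+\bar\kappa_3(z)e^{-3i\theta}.
\end{equation}
We call any smooth function (\ref{law}) a {\em law}, and the curves having this curvature its {\em paths}. A law is the same thing as a projective structure: its paths are the unparameterized geodesics of an affine connection, which need not come from a metric. The above definition applies verbatim to laws, and we then speak of a {\em base law}. A law is {\em linear} if $\kappa_3\equiv0$. The metric $e^u|dz|$ has the linear law $\kappa=u_y\cos\theta-u_x\sin\theta$.

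We call a law {\em homogeneous} if it has one of the forms
\[
\mbox{(H1)}\quad \kappa=\frac{K(\theta)}{\ell(z)},\qquad\qquad
\mbox{(H2)}\quad \kappa=\frac{K(\theta-\arg(z-z_0))}{|z-z_0|},
\]
where $K$ is a cubic form with constant coefficients and $\ell$ is a real affine function, possibly constant. The paths of such a law are permuted by a two-parameter group of similarities. For (H1) this group consists of all translations if $\ell$ is constant, and of the translations and dilations preserving the line $\ell=0$ otherwise. For (H2) it consists of the rotations and dilations about $z_0$. The class (H1) is invariant under all affine maps of the plane.

\subsection{The admissible target forms}

Four {\em basic curves} will recur:
\begin{equation}\label{basic}
\eta=\xi^2,\qquad \eta=e^\xi,\qquad e^\xi+e^\eta=1,\qquad e^\eta=\cos\xi\quad(|\xi|<\pi/2).
\end{equation}

\result{Theorem 1}{A smooth curve $\Gamma$ has a base geometry if and only if it contains a curved arc of one of the following curves:
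\begin{enumerate}
\item[(a)] the graph of a positive solution $\eta(\xi)$ of $\eta''=\pm\eta^\gamma$, where $\gamma\in\R$ and $\xi,\eta$ are any real affine coordinates of the plane;
\item[(b)] $\eta=\xi\log\xi$, or $e^\xi+e^\eta=1$, or $e^\eta=\cos\xi$, again in any real affine coordinates;
\item[(c)] the image under $\zeta\mapsto z_0+e^\zeta$ of a basic curve, where $\xi,\eta$ are any real affine coordinates of the $\zeta$ plane.
\end{enumerate}}

Family (a) contains the exponential curve and the curves $\eta=\xi^k$, $k\ne0,1$. In particular, all four basic curves belong to (a) or (b).

By a {\em power line} we mean a curve similar to $\{(1+iv)^k: v\in\R\}$, with $k\in\C\setminus\{0\}$. Power lines belong to (c), because $\log(1+iv)=-\eta+i\xi$ satisfies $e^\eta=\cos\xi$. For real $k$ they are the classical sinusoidal spirals, and $k=-1$ gives the circle.

\result{Theorem 2}{A smooth curve $\Gamma$ has a conformal base geometry if and only if it contains a curved arc similar to an arc of a geodesic of $y^\beta|dz|$ with $\beta\in\R$ (a Ribaucour curve), of the curve $e^y=\cos x$, or of a power line.}

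Both theorems rest on the following principle, which does not require a metric.

\result{Theorem 3}{A smooth curve that has a base law also has a homogeneous base law.}

The given law itself need not be homogeneous, as the stereographic image of the round sphere shows.

\subsection{Derivation of the theorems}

Let $\kappa$ be a base law for $\Gamma$. In Appendix~A we show that the similarity invariants of its paths are either independent of the direction or rational functions of a single parameter, which is itself rational in the direction (Proposition~1). The proof then divides according to the zeros of $\theta\mapsto\kappa(z,\theta)$. After passing to a smaller open set, the outcome is as follows.

\medskip\noindent
{\em Linear laws} (Propositions 3 and 4). The law is of type (H1), or $\Gamma$ contains a curved arc of a power line or of a curve similar to $e^y=\cos x$.

\medskip\noindent
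{\em Laws with $\kappa_3\neq0$} (Proposition 5). The law is homogeneous, or $\Gamma$ contains a curved arc from (a) or (b).

\medskip\noindent
{\em Homogeneous laws} (Proposition 2). Every curved arc from (a)--(c) has a base geometry with homogeneous law. Conversely, if $\Gamma$ has such a base geometry, then it contains a curved arc from (a)--(c).

\medskip
Theorems 1 and 3 follow at once. As for Theorem~2, a conformal metric $e^u|dz|$ has a linear law. If this law is of type (H1), then $\nabla u$ is a constant vector divided by $\ell$. Since $\nabla u$ is curl-free, either $\ell$ is constant or that vector is parallel to $\nabla\ell$. Up to a similarity and a constant factor, the metric is thus $e^{-y}|dz|$ or $y^\beta|dz|$, and the curved geodesics of the former are the translates of $e^y=\cos x$. This proves necessity. These two metrics and the flat metrics $|d(z^{1/k})|$ are conformal base geometries for the listed curves, by Step~1 of Appendix~B.

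% ----------------------------------------------------------------------
\section{Demonstration for particular targets}

The table locates some familiar forms in the classification.

\begin{center}
\begin{tabular}{lll}
form & family & a conformal base geometry\\ \hline
circle & (a), $\gamma=-3$ & $y^{-1}|dz|$\\
cycloid & (a), $\gamma=-2$ & $y^{-1/2}|dz|$\\
parabola & (a), $\gamma=0$ & $y^{1/2}|dz|$\\
catenary & (a), $\gamma=1$ & $y\,|dz|$\\
rectangular hyperbola & (c), $k=1/2$ & $|z|\,|dz|$\\
lemniscate & (c), $k=-1/2$ & $|z|^{-3}|dz|$\\
cardioid & (c), $k=-2$ & $|z|^{-3/2}|dz|$
\end{tabular}
\end{center}

Family (a) also contains all ellipses and hyperbolas ($\gamma=-3$) and the sine curve ($\gamma=1$). A base geometry for each of its members is given in (\ref{metric}) below. We turn to forms that are excluded.

\result{Corollary 1}{Let $\Gamma$ be a simple closed real-analytic curve with nowhere vanishing curvature. Then $\Gamma$ has a base geometry if and only if it is an ellipse, and a conformal one if and only if it is a circle.}

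\noindent{\em Proof.} Only necessity remains to be shown. Put $I=d\log|\kappa|/d\theta$, an analytic function of $\theta$ on all of $\Gamma$. If $I$ is constant, then it vanishes because $\kappa$ is periodic, and $\Gamma$ is a circle.

Suppose first that $\Gamma$ contains an arc from (a) or (b). By Appendix~B a subarc is a path of a law (H1), so that $I=(K'+L)/K$ with a linear form $L$ in $(\cos\theta,\sin\theta)$. By analyticity this holds for all real $\theta$, so $I$ has no real pole. If the law is linear, $I$ is therefore constant. Otherwise, since $K$ has a real root, $I$ has just two conjugate poles as a function of $e^{2i\theta}$. By Step~1 of Appendix~E, an affine image of $\Gamma$ then has constant $I$, so $\Gamma$ is an ellipse.

Next let $\Gamma$ contain an arc of $\exp\Lambda$, where $\Lambda$ is a complete basic curve and $z_0=0$. By analyticity $\exp\Lambda\subset\Gamma$, so $\Lambda$ is a component of $\exp^{-1}\Gamma$. If $0\notin\Gamma$, these components are compact or periodic, whereas $\Lambda$ is neither. Hence $0\in\Gamma$. After a rotation, $\Gamma$ has a polar equation $r=r(\phi)$, $|\phi|<\pi/2$, and $r/\cos\phi$ has the same positive limit at both ends. Thus $\Lambda$ has the two parallel asymptotes $\phi=\pm\pi/2$. It must be the last curve in (\ref{basic}), so that $\log r=k\log\cos\phi+k'\phi+\const$. The limits force $k=1$ and $k'=0$, and $\Gamma$ is a circle.

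The curves of Theorem~2 are paths of linear laws (H1) or belong to (c). In both cases we have obtained a circle. \hfill$\square$

\result{Corollary 2}{A logarithmic spiral other than a circle has a base law, but no base geometry.}

\noindent{\em Proof.} Here $I$ is a non-zero constant. By Step~1 of Appendix~C, every base law is locally $\kappa=\sin\theta/(x-Iy)$ in suitable Cartesian coordinates, and this law is indeed a base law. With $\eta=x-Iy$ and $\xi=y$, the cubic in (\ref{aff}) is proportional to $p\,((1+Ip)^2+p^2)$. Its roots are $0$ and $(-I\pm i)/(1+I^2)$, and none of them is the mean of the other two. By Step~3 of Appendix~B, no metric has this law. \hfill$\square$

% ----------------------------------------------------------------------
\section{Discussion}

\subsection{Relation to earlier work}

The results of Beltrami, Kasner, Segre and Khovanskii cited above start from a known finite-dimensional family of algebraic curves. The same holds for Timorin's (2011) work on maps taking lines to conics. From this line of work we borrow the idea of exploiting the rational dependence of jets on the direction. In our problem no such family is given. That the admissible forms depend on only finitely many parameters is part of the conclusion.

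Whether a given law comes from a metric is the metrizability problem of Liouville (1889); see Bryant, Dunajski and Eastwood (2009). We use Liouville's linear system, but only for homogeneous laws. Metrics with two projective vector fields were classified by Bryant, Manno and Matveev (2008), and the metrics (\ref{metric}) fall under their classification. The conformal examples are classical; for a unified account of several of them see Rojas (2014). Our contribution is the converse, that no other forms occur when no symmetry is assumed. The use of a differential Galois group along a single path in Appendix~D is in the spirit of the theory described by Morales Ruiz (1999), though no result of that theory is needed.

\subsection{Scope of the results}

We have classified forms, and have not listed all the metrics belonging to each form. The metrics constructed are local and need not cover a whole closed target, as is already the case for circles in the Poincar\'e model. On the other hand, the local definition makes the negative results strong. An analytic oval of positive curvature that is not an ellipse has no base geometry even in a small region and for a narrow range of directions, so cutting it into pieces does not help. All of this concerns the mathematical model; no claim is made about the percepts of actual observers.

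\subsection{Conclusion and outlook}

If the base geometry is to preserve both angles and the form of the target, the scheme of Ehm and Wackermann extends from straight lines to the curves of Theorem~2 and to no others. For these, the context with direction field $v$ can be introduced as before, by multiplying the conformal factor with their matrix $\mathrm{Id}+2\alpha\,v\otimes v$. Parabolas, catenaries and rectangular hyperbolas are thus natural targets for further experiments. Non-circular ellipses require giving up conformality. The other ovals of Corollary~1 require giving up either the preservation of form or the use of geodesics in the drawing plane.

% ----------------------------------------------------------------------
\section*{Appendix}

{\em Shrinking} means replacing $\mathcal O$ by a non-empty open subset, and $U$ by the projection of that subset. By shrinking we may assume that each of finitely many smooth functions vanishes either identically or nowhere. Likewise, the roots of finitely many polynomials with smooth coefficients may be assumed to have constant multiplicities and to depend smoothly on $z$. We do so without further mention. Letters other than those in Proposition~1 and in (\ref{ops}) are local to each appendix.

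\subsection*{A. A rational parameter along the paths}

Let $\kappa$ be a base law for $\Gamma$, and put
\begin{equation}\label{ops}
X_0=\cos\theta\,\pd_x+\sin\theta\,\pd_y,\qquad X=X_0+\kappa\,\pd_\theta,\qquad \delta=\kappa^{-1}X,\qquad I=\frac{X\kappa}{\kappa^2}.
\end{equation}
Along the paths, $X$ differentiates with respect to arc length and $\delta$ with respect to $\theta$, and $I=\delta\log|\kappa|$. Both $I$ and $\delta I$ are invariant under similarities, except that reflections change the sign of $I$. They are rational functions of $\tan\theta$, or equivalently of $P=e^{2i\theta}$. We let $P$ range over the Riemann sphere.

\step{1}{Functional dependence}
On $\mathcal O$ the pair $(\pm I,\delta I)$ takes only values that occur on $\Gamma$. These form a null set, so $dI\wedge d(\delta I)=0$. After shrinking, either $I$ is constant, or $dI\ne0$ and $\delta I=\Phi(I)$ with a smooth function $\Phi$. In the latter case $\Phi$ cannot vanish on an interval. For then every value in that interval would be the constant value of $\pm I$ on some arc of $\Gamma$, and $\Gamma$ would contain uncountably many disjoint arcs. So we may assume $\Phi\neq0$.

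\step{2}{The parameter}
Suppose that $I$ depends on $\theta$. For fixed $z$, the rational map $\tan\theta\mapsto(I,\delta I)$ parameterizes an irreducible algebraic curve containing an arc of the graph of $\Phi$. For nearby $z$ these curves share an arc, so they coincide. By L\"uroth's theorem the real function field of this curve has a single generator $t$, a rational expression in $I$ and $\delta I$ with constant coefficients. Then $I=J(t)$ with $J$ rational. Since $\delta I=J'(t)\,\delta t$ is rational in $t$, so is $\delta t$. We have shown the following.

\result{Proposition 1}{After shrinking, $\delta I=\Phi(I)$, where $\Phi\neq0$ unless $I$ is constant. If $I$ depends on $\theta$, there are a real function $t(z,\theta)$, rational of some degree $n\ge1$ in $\tan\theta$, and real rational functions $J\neq\const$ and $R\not\equiv0$ with constant coefficients, such that for all $z\in U$ and all complex directions
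\begin{equation}\label{JR}
I=J(t),\qquad \delta t=R(t).
\end{equation}}

Along a path we have $d\theta=\omega$ and $d\log|\kappa|=J\omega$, where $\omega=dt/R(t)$. Hence $J$, $R$ and an interval of $t$ determine an arc up to similarity. The parameter $t$ may be replaced by a M\"obius transform.

\medskip\noindent
{\em Behavior at the roots.}
If $\kappa_3\neq0$, then $\kappa$ has three roots $P\in\C\setminus\{0\}$, counted with multiplicity. A linear law has one root, which is a real direction. At all other points, including $P=0$ and $P=\infty$, the operator $\delta$ and the function $I$ are regular. If $\kappa_3\ne0$, the coefficients of $\kappa^{-1}X_0$ vanish at $P=0,\infty$, and
\begin{equation}\label{iso}
I=-3i\ \mbox{ at }P=0,\qquad I=3i\ \mbox{ at }P=\infty.
\end{equation}

Let $P_0(z)$ be a root of multiplicity $m$, and put $u=P-P_0(z)$. We call the root {\em straight} if $Xu=0$ on $u=0$, and {\em inflectional} if $Xu\neq0$ there. The paths in the direction of a real straight root are straight lines. At an inflectional root $X$ lowers every positive order of vanishing in $u$ by exactly one; at a straight root it does not lower it. Therefore the pole of $I$ has order $m+1$ at an inflectional root, and order at most $m$ at a straight root.

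Suppose that $t$ takes a constant value $t_0$ at the root, with multiplicity $\mu$. This is automatic at an inflectional root, where $t_0$ must be a pole of $J$. Let $\tau$ be a local coordinate at $t_0$, and let $j\in\mathbb Z$ be the order of $\omega$ there. Then $X\tau=\kappa\,\delta\tau$ has order $m-j\mu$, and so
\begin{equation}\label{orders}
\mu(j+1)=m+1\quad\mbox{(inflectional)},\qquad \mu(j+1)\le m\quad\mbox{(straight)}.
\end{equation}
At an inflectional root, moreover,
\begin{equation}\label{res}
\mathrm{res}_{t_0}(J\omega)=\lim_{u\to0}\frac{X\log\kappa}{X\log\tau}=\frac m\mu.
\end{equation}
Finally, if $t_0$ is a zero of $\omega$, then $\delta\tau$ has a pole at every preimage of $t_0$. All these preimages are therefore roots of $\kappa$.

\subsection*{B. Homogeneous laws}

\step{1}{Orbits}
The group belonging to a homogeneous law is locally transitive on points and preserves the argument of $K$. If that argument varies along a curved path, the images of the path fill an open set of line elements. The law is then a base law for the path.

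\step{2}{Commutative groups}
Consider (H1) with $\ell$ constant and $K\neq0$. Under linear maps there are four kinds of non-zero real binary cubics, according to the multiplicity and reality of their roots. In suitable affine coordinates the equation of the paths is therefore one of
\[
\eta''=2,\qquad \eta''=\eta',\qquad \eta''=\eta'-\eta'^2,\qquad \eta''=-1-\eta'^2.
\]
The solutions are, respectively,
\[
\eta=\xi^2+A\xi+B,\quad \eta=Ae^\xi+B,\quad e^\eta=Ae^\xi+B,\quad e^\eta=A\cos\xi+B\sin\xi .
\]
The curved ones are affine images of the basic curves. The paths become straight lines in the coordinates $(\xi,\eta-\xi^2)$, $(e^\xi,\eta)$, $(e^\xi,e^\eta)$ and $e^{-\eta}(\cos\xi,\sin\xi)$, respectively. So each of these laws comes from a flat Riemannian metric.

In the coordinate $\zeta=\log(z-z_0)$, the laws (H2) are exactly the translation invariant ones. This gives family (c), again with flat metrics, unless all paths are straight in the $\zeta$ plane. In that case they are logarithmic spirals of varying pitch, so that $\delta I=0$ with non-constant $I$. By Proposition~1 this is not a base law.

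\step{3}{The non-commutative group}
Consider (H1) with $\ell$ non-constant. Choose affine coordinates with $\eta=\pm\ell>0$, and put $p=d\xi/d\eta$. The paths satisfy
\begin{equation}\label{aff}
\eta\,\frac{dp}{d\eta}=c(p),
\end{equation}
where $c$ is a polynomial of degree at most three.

We use Liouville's criterion (see Bryant et al., 2008, Lemma~5 and Remark~6). If the geodesics of a metric $g$ satisfy $dp/d\eta=f(\eta,\xi,p)$, then the quadratic polynomial $F=(\det g)^{-2/3}(g_{\eta\eta}+2g_{\eta\xi}\,p+g_{\xi\xi}\,p^2)$ solves
\[
F_\eta+pF_\xi+fF_p=\tfrac23 f_pF .
\]
On a connected domain, the solutions of this equation that are quadratic in $p$ form a vector space of dimension at most six (Bryant et al., 2009).

For $f=c(p)/\eta$, the operators $\pd_\xi$ and $\xi\pd_\xi+\eta\pd_\eta$ act on this space, and their commutator is $\pd_\xi$. If a metric exists, Lie's theorem yields a common complex eigenvector, which is annihilated by $\pd_\xi$. It has the form $\eta^\lambda Q(p)$ with $Q=q_2p^2+q_1p+q_0\neq0$, and
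\[
3\lambda Q+3cQ'-2c'Q=0.
\]
If $\deg c=2$, the leading coefficient on the left is a non-zero multiple of $3\deg Q-4$, which is impossible. If $\deg c=3$, a shear $\xi\mapsto\xi+\const\cdot\eta$ gives $c=c_3p^3+c_1p+c_0$. The coefficients of $p^3$, $p^2$ and $p$ then show in turn that $q_1=0$, $q_2\ne0$ and $c_0=0$. If $\deg c=1$, a shear removes $c_0$. Thus a metric can exist only if $c$ is constant or, after a shear, $c=c_3p^3+c_1p$.

\step{4}{The remaining forms and their metrics}
If $c=c_0\neq0$, the paths are $\xi=c_0\eta\log\eta+A\eta+B$. They are affine images of the first curve in (b), and are straight in the coordinates $(\eta,\,\xi-c_0\eta\log\eta)$.

If $c=c_3p^3+c_1p$, then $V=p^{-2}=(d\eta/d\xi)^2$ satisfies
\begin{equation}\label{V}
\eta V_\eta+2c_1V+2c_3=0.
\end{equation}
Differentiation shows that $d^2\eta/d\xi^2=V_\eta/2$ is a constant multiple of $\eta^\gamma$, where $\gamma=-2c_1-1$. After rescaling $\xi$, the curved paths thus belong to (a). Conversely, every member of (a) satisfies (\ref{V}) for some $c_3$. Consider the metric
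\begin{equation}\label{metric}
\frac{d\xi^2}{N}+\frac{\eta^{2c_1}\,d\eta^2}{N^2},\qquad N'(\eta)=2c_3\,\eta^{2c_1-1},
\end{equation}
with the constant of integration chosen so that $N>0$ near the given point. Along its geodesics, the squared speed divided by the square of the momentum $\dot\xi/N$ is constant. This quotient equals $N+\eta^{2c_1}V$, and its constancy is (\ref{V}). We summarize.

\result{Proposition 2}{Every curved arc from (a)--(c) has a base geometry with homogeneous law, of type (H1) for (a) and (b). If $\Gamma$ has a base geometry with homogeneous law, then it contains a curved arc from (a)--(c).}

\subsection*{C. Linear laws with a straight root}

Write $\kappa=r(z)\sin\phi$ with $\phi=\theta-\psi(z)$ and $r\ne0$. By assumption, the integral curves of the direction field $\psi$ are straight lines. The quadratic form $X\kappa$ is divisible by $\kappa$, so that
\[
X\kappa=\kappa g,\qquad g=g_1\cos\phi+g_2\sin\phi,\qquad I=g/\kappa .
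\]
This case includes all laws for which $I$ is independent of $\theta$. Indeed, such a law is linear by (\ref{iso}), and its root is straight because $I$ has no pole.

If the lines are parallel, we take $\psi=0$ and put $f=1/r$. Then
\[
I=G_1\cot\phi+G_2,\qquad G_1=fg_1=1-f_x,\qquad G_2=fg_2=-f_y .
\]
If they are not parallel, we write $z=z_*(\psi)+se^{i\psi}$, where $z_*$ is their envelope, possibly a point, and $z_*'=-\varrho(\psi)e^{i\psi}$. We may assume $s>0$. Put $\pd=\pd_\psi+\varrho\,\pd_s$, which commutes with $\pd_s$, and $H=r-1/s$. Then $X_0=\cos\phi\,\pd_s+s^{-1}\sin\phi\,\pd$ and $X\phi=H\sin\phi$. Hence, now with $f=s/r$,
\begin{equation}\label{g12}
g_1=\frac{r_s}r+H,\qquad g_2=\frac{\pd r}{sr},\qquad f_s=s-g_1f .
\end{equation}

\step{1}{The case $g_1=0$}
Here $I$ depends on $z$ only, and $X_0I=\kappa\,\Phi(I)$ shows that $I$ is constant along the lines. For parallel lines, $f=x+c(y)$ and $I=-c'$. Since $\delta I=-c''f$ is a function of $I$, we get $c''=0$. So $f=x-Iy+\const$ with constant $I$, and the law is of type (H1). For non-parallel lines, $f=s^2/2+c(\psi)$ and
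\[
I=-\frac{\varrho}{2s}-\frac{c'}{s^2}+\frac{\varrho c}{s^3}.
\]
This is independent of $s$ only if $I=0$, in which case the paths are circles.

\medskip
From now on let $g_1\ne0$. Then $I$ has degree one, and we take $t=I$. Since $R(I)=Xg/\kappa^2-I^2$ and $Xg$ is a quadratic form, there are real constants $(A,B,C)\neq(1,0,0)$ with
\begin{equation}\label{ABC}
Xg=Ag^2+Bg\kappa+C\kappa^2,\qquad R(t)=(A-1)t^2+Bt+C .
\end{equation}

\step{2}{Parallel lines}
Put $D_1=f\pd_x$, $D_2=f\pd_y$, $q=A-1$ and $M=qG_2+B/2$. Comparing the powers of $\cot\phi$ in $\delta I=R(I)$ gives
\[
D_1G_1=G_1(1+qG_1),\qquad D_2G_1=D_1G_2=G_1M,\qquad D_2G_2=R(G_2)+G_1 .
\]
Moreover, $[D_1,D_2]=G_2D_1+(1-G_1)D_2$. Applied to $\log|G_1|$ this yields
\[
2AG_2=B(G_1-1).
\]
We claim that $G_1$ is constant. If $A\ne0$, substitute $G_2=\beta(G_1-1)$, $\beta=B/(2A)$, into the equation for $D_2G_2$. The terms in $G_1^2$ cancel, leaving $(1+\beta^2)G_1=\const$. If $A=0$ and $B\ne0$, then $G_1=1$. If $A=B=0$, the commutator applied to $G_2$ gives
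\[
G_1^2+G_2^2+2CG_1=C .
\]
Applying $D_1$ to this gives $G_2^2=(G_1+C)(1-G_1)$. The two equations imply $C=-1$, and then $(G_1-1)^2+G_2^2=0$. This proves the claim.

Now $1+qG_1=0$ and $M=0$, so $G_2$ is constant too. Thus $f$ is affine, and the law is of type (H1).

\step{3}{Non-parallel lines}
The three components of (\ref{ABC}) are $\pd_sg_1=Ag_1^2$ and
\begin{align}
s^{-1}\pd g_1+\pd_sg_2+Hg_2&=2Ag_1g_2+Bg_1r,\label{c2}\\
s^{-1}\pd g_2-Hg_1&=Ag_2^2+Bg_2r+Cr^2.\label{c3}
\end{align}
By the first, either $g_1=-\gamma/s$ with $\gamma=1/A$, or $g_1=\sigma/(1-A\sigma s)$ with a real function $\sigma(\psi)\ne0$.

Consider the first alternative. By (\ref{g12}), the function $F=1/r$ equals $s/(2-\gamma)+c(\psi)s^{\gamma-1}$ if $\gamma\ne2$, and $s(\log s+c(\psi))$ if $\gamma=2$. Equation (\ref{c2}) reduces to $(1-2\gamma)\varrho F=\gamma Bs^2$. As $F$ is not a multiple of $s^2$, we have $B=0$ and $(1-2\gamma)\varrho=0$. Equation (\ref{c3}) becomes
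\[
-F\,\pd^2F+(1-A)(\pd F)^2+\varrho F\,\pd F/s+\gamma(sF-F^2)=Cs^2 .
\]
For $\gamma=2$ the term in $s^2\log^2s$ cannot cancel. For $\gamma\neq2$, using that $\varrho=0$ or $\gamma=1/2$, the coefficient of $s^2$ gives $C=\gamma(1-\gamma)/(2-\gamma)^2$. In particular $\gamma\neq1$, since $R\not\equiv0$.

The same constants $A,B,C$ arise for $c=\varrho=0$. This is the law $\kappa=(2-\gamma)s^{-1}\sin\phi$ of the flat metric $|d(z^{\gamma-1})|$. Its curved geodesics are power lines, and its invariant $I$ takes all real values. Since $J$ and $R$ determine the form, $\Gamma$ contains an arc of a power line.

\step{4}{The second alternative does not occur}
By (\ref{g12}), all our functions and identities continue analytically in $s$, through the complex plane if necessary, to a punctured neighborhood of $s=0$. There $g_1$ and $f$ are regular. Either $f(0)\neq0$ and $r\sim s/f(0)$, or $f(0)=0$ and $r\sim2/s$. Put $\epsilon=1$ in the first case and $\epsilon=-1$ in the second. Then $H=-\epsilon/s+O(1)$ and $g_2=\epsilon\varrho/s^2+O(1/s)$. The coefficient of $s^{-3}$ in (\ref{c2}) gives $(2\epsilon+1)\varrho=0$, so $\varrho=0$.

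The function $w=-sg_2=f_\psi/f$ satisfies $w_s+rw=-\pd_\psi g_1$, by (\ref{g12}). With this, (\ref{c2}) can be solved for $w$:
\[
w=-(\sigma'/\sigma)\,sg_1+\tfrac12B\sigma s^2r .
\]
Inserting the result into the equation for $w_s$ gives $\sigma'/\sigma=\frac12B\sigma(3/g_1+s)$. At $s=0$ this says $\sigma'=\frac32B\sigma$.

If $\epsilon=1$, then $g_2=\frac32B\sigma+O(s)$, and the coefficient of $s^{-1}$ in (\ref{c3}) gives $(\frac94B^2+1)\sigma=0$. If $\epsilon=-1$, then $g_2=\frac12B\sigma+O(s)$, and the coefficients of $s^{-2}$ and $s^{-1}$ give $C=0$ and $(\frac14B^2+1)\sigma=0$. Both are impossible for real $B$.

\result{Proposition 3}{If a base law for $\Gamma$ is linear with a straight root, then after shrinking it is of type (H1), or $\Gamma$ contains a curved arc of a power line. A law for which $I$ is a non-zero constant is, after shrinking, of type (H1).}

\subsection*{D. Linear laws with an inflectional root}

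Again write $\kappa=r\sin\phi$, $\phi=\theta-\psi$. Now $I$ is a quadratic polynomial in $\cot\phi$, so $n$ is $1$ or $2$. Normalize $t$ so that $t=\infty$ at the root. Then $J$ and $R$ are real polynomials, and (\ref{orders}), (\ref{res}) give $J/R\sim-1/(nt)$ at infinity, with the following two possibilities.
\begin{itemize}
\item $n=1$: the parameter $t$ is affine in $\cot\phi$, and $\deg J=2$, $\deg R=3$.
\item $n=2$: we may take $J(t)=t$, and $R$ has leading term $-2t^2$.
\end{itemize}
Shrink so that $R(t)\ne0$ and $\pd t/\pd\theta\neq0$ on $\mathcal O$. On the corresponding real interval of $t$ define
\[
Z_1=\exp\int\frac{i-J}{R}\,dt,\qquad Z=\int\frac{Z_1}{R}\,dt,\qquad W_1=\bar Z_1,\qquad W=\bar Z ,
\]
and continue these functions analytically in $t$. Primes denote derivatives with respect to $t$ in Steps 1 to 3.

The paths are $z=aZ(t)+b$, where $a\ne0$ and $b$ are smooth complex functions on the local two-dimensional manifold $S$ of paths. Along them $\delta z=e^{i\theta}/\kappa=aZ_1(t)$. The function $a$ is not constant on any open set, since otherwise $\kappa$ would depend on $\theta$ only and the root would be straight. So assume $da\ne0$. A line element is recovered smoothly from $(a,b,t)$, so $da,db,d\bar a,d\bar b$ span the complexified cotangent space of $S$. Consequently
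\begin{equation}\label{nondeg}
da\wedge d\bar a\ \mbox{ and }\ db\wedge d\bar a\ \mbox{ have no common zero.}
\end{equation}
Indeed, at a common zero $da$ and $db$, and by conjugation also $d\bar b$, would be multiples of $d\bar a$.

\step{1}{A substitution principle}
The paths through a fixed point form a curve in $S$. It is parameterized by $t$ and determined implicitly by
\begin{equation}\label{pencil}
aZ(t)+b=\const,\qquad \bar aW(t)+\bar b=\const .
\end{equation}
Along this curve $p=aZ_1=e^{i\psi}(\cot\phi+i)/r$ moves on a straight line. With $q=\bar aW_1$ we therefore have
\begin{equation}\label{line}
p'q''=q'p'',\qquad\mbox{and moreover }\ q''=0\ \mbox{ if }n=1 .
\end{equation}

Fix a path $o\in S$. Differentiating (\ref{pencil}) twice turns (\ref{line}), evaluated at $o$, into rational relations between $Z$, $W$ and their derivatives. The coefficients involve only $R$ and the second-order jets of $a,\bar a,b,\bar b$ at $o$. These relations hold for all $t$ in an interval, so they are identities in the differential field $\mathcal K=\C(t,Z_1,W_1,Z,W)$.

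Each of the pairs $1,Z$ and $1,W$ is a basis of solutions of a linear differential equation over $\C(t)$. Thus $\mathcal K$ is a Picard--Vessiot extension. Its differential automorphisms over $\C(t)$ form a linear algebraic group $\mathcal G$, which contains the monodromy transformations and has fixed field $\C(t)$ (van der Put \& Singer, 2003, Chapters 1 and 5). Its elements act by
\[
(Z,W)\mapsto(\mu_1Z+\zeta_1,\ \mu_2W+\zeta_2).
\]
It follows that {\em (\ref{line}) remains true at $o$, also for complex $t$, if $(Z,W)$ is replaced throughout by its image under an element of $\mathcal G$, while $a,\bar a,b,\bar b$ are left unchanged.}

Since only second-order jets matter, we may replace these four functions by their Taylor polynomials at $o$ and solve (\ref{pencil}) in the complex domain. The constants are always chosen so that the solution passes through $o$ at the given $t$. We may pass to a limit in (\ref{line}) whenever the limiting system has non-zero Jacobian.

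Let $\mathcal T\subset\mathcal G$ be the subgroup of translations. It is a linear subspace of $\C^2$. Complex conjugation interchanges $Z$ and $W$, so $\mathcal T$ is spanned by vectors of the form $(\zeta,\bar\zeta)$.

\step{2}{The case $\mathcal T\neq0$}
Take $0\neq(\zeta,\bar\zeta)\in\mathcal T$, replace $Z$ by $Z+\lambda\zeta$ and $W$ by $W+\lambda\bar\zeta$, and let the real number $\lambda$ tend to infinity. If $da\wedge d\bar a\neq0$ at some $o$, the limit of (\ref{pencil}) is $a=\const$, $\bar a=\const$.

If $da\wedge d\bar a\equiv0$, choose real coordinates $u,v$ on $S$ with $a=a(u)$. Then $a_u\neq0$, $b_v\ne0$, and
\[
\bigl(a_u(Z+\lambda\zeta)+b_u\bigr)u'+b_vv'+aZ'=0 .
\]
Suppose that $\zeta a_u$ and $b_v$ are linearly independent over $\R$ at some $o$. Then $u'=O(1/\lambda)$ and $v'=O(1)$, and a second differentiation gives $u''=O(1/\lambda)$.

In both situations (\ref{line}) becomes $Z_1'W_1''=W_1'Z_1''$. This says that $e^{i\theta}/\kappa$ moves on a straight line {\em along a path}. Hence $\kappa=\const\cdot\cos(\theta-\theta_0)$ along it, and the path is similar to an arc of $e^y=\cos x$.

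There remains the possibility that $b_v$ is everywhere a real multiple of $\zeta a_u$, for every choice of $\zeta$. We show that it does not occur. It implies $\dim\mathcal T=1$. As $\mathcal G$ normalizes $\mathcal T$, we get $\mu_1=\mu_2$ on $\mathcal G$, so $Z_1/W_1=\exp(2i\int dt/R)$ is rational. A real root of $R$ would give this function a non-real exponent or an essential singularity. So $R$ has no real root, and $n=2$.

Choose $v$ so that $b=b_0(u)+v\zeta a_u$, and put $E=a_uZ+db_0/du+v\zeta a_{uu}$. The first two derivatives of (\ref{pencil}) are
\begin{align*}
Eu'+\zeta a_u(v'+\lambda u')+aZ'&=0,\\
Eu''+\zeta a_u(v''+\lambda u'')+\zeta a_{uu}(2u'v'+\lambda u'^2)+\dots&=0 .
\end{align*}
Here $E$ and $\zeta a_u$ are independent over $\R$, since the Jacobian of (\ref{pencil}) is non-zero. By the first equation, $u'$ and $v'+\lambda u'$ do not depend on $\lambda$, and $u'\ne0$ for generic $t$. The omitted terms do not depend on $\lambda$ either, and $2u'v'+\lambda u'^2$ equals $-\lambda u'^2$ plus such a term.

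If $a_{uu}/a_u$ were not real, $u''$ would therefore vary with $\lambda$. But $p'=a_uu'Z_1+aZ_1'$ does not vary, and $p''$ varies only through the term $a_uZ_1u''$. By (\ref{line}), $aZ_1'/(a_uZ_1)$ would be real for all real $t$. This is false, because $Z_1'/Z_1=(i-t)/R$. Hence $a_{uu}/a_u$ is real everywhere, and the values of $a$ lie on a straight line.

On the other hand, let $t_1,\bar t_1$ be the roots of $R$, so that $Z_1=\const\cdot(t-t_1)^j(t-\bar t_1)^{1/2-j}$ for some $j\in\C$. For fixed $z$,
\[
a=\frac{e^{i\theta}}{\kappa Z_1}=\const\cdot e^{i\theta}\,G^{-j}\,\bar G^{\,j-1/2},\qquad G=X\kappa-t_1\kappa^2 .
\]
For real $\theta$ the function $G$ is $\pi$-periodic and has no zero, and its imaginary part does not change sign. So $\log G$ is $\pi$-periodic. Thus $a$ extends to an analytic function of $\theta\in\R$ without zeros, with $a(\theta+\pi)=-a(\theta)$. Such a function cannot take its values on a straight line.

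\step{3}{The case $\mathcal T=0$}
Now $\mathcal G$ is isomorphic to an algebraic subgroup of $(\C^*)^2$, so its affine action has a fixed point. For a suitable constant of integration, $Y=Z/Z_1$ is therefore invariant, hence rational. We again take $W$ conjugate to $Z$, so that $W=\bar YW_1$, where $\bar Y$ has the conjugate coefficients. The function $Y$ satisfies
\[
RY'+(i-J)Y=1 .
\]
Since $J/R\sim-1/(nt)$, comparison of the leading terms shows that $Y$ vanishes at infinity. So $Y$ has a finite pole $t_1$, of order $m\ge1$ say, and $R(t_1)=0$. A multiple root of $R$ is real, so $i-J\neq0$ there, and the pole of $(i-J)Y$ could not cancel. Hence $t_1$ is a simple root and $(i-J(t_1))/R'(t_1)=m$. It follows that $t_1$ is not real, and that $Z_1$ has a zero of order $m$ at $t_1$.

Let $n=1$. The roots of $R$ are $t_1$, $\bar t_1$ and a real $t_3$, and the exponents of $Z_1$ at these points add up to $1$. The exponent at $t_3$ is not real. Hence neither is that at $\bar t_1$, nor the exponent of $W_1$ at $t_1$. Continuation around $t_1$ thus fixes $Z$ and multiplies $W$ by a number of modulus $\neq1$. Iterating it or its inverse, we obtain from (\ref{pencil}) the limiting system
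\[
aZ+b=\const,\qquad \bar aW=\const .
\]
By (\ref{nondeg}) its Jacobian is non-zero for generic $t$. Along its solutions $q$ is proportional to $W_1/W=1/\bar Y$. So $1/\bar Y$ is affine in $t$ by (\ref{line}), and $Y=\const/(t-t_1)$. From $Z'/Z=1/(YR)$ we get
\[
Z=\const\cdot\Bigl(\frac{t-\bar t_1}{t-t_3}\Bigr)^k
\]
for some $k\neq0$. For real $t$ the fraction runs along a straight line missing the origin, so this is a power line.

Let $n=2$. Then $Z_1=\const\cdot(t-t_1)^m(t-\bar t_1)^{1/2-m}$, and $t_1$ is the only pole of $Y$. If $m=1$, then $Z=\const\cdot(t-\bar t_1)^{-1/2}$, again a power line.

\step{4}{The case $\mathcal T=0$, $n=2$, $m\geq2$ does not occur}
Put $k=\frac12-m\le-\frac32$ and $s=-(t-t_1)/(t-\bar t_1)$. Up to constant factors, $R\,d/dt=s\,d/ds$ and
\[
Z_1=\frac{s^m}{\sqrt{1+s}},\qquad W_1=\frac{s^k}{\sqrt{1+s}},\qquad
W=s^k\Bigl(1-\frac{k\,s}{2(k+1)}+\frac{3k\,s^2}{8(k+2)}+\dots\Bigr).
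\]
Use the local coordinate $v=s-s^2/(2k+2)+\dots$ in which $W=\const\cdot v^k$. Again up to constant factors,
\[
Z_1=v^m(1+\alpha v+\dots),\qquad \frac{W_1}W=1-\frac{v+\beta v^2+\dots}{2(k+1)},
\]
where
\[
\alpha=-\frac{4k+1}{4(k+1)},\qquad \beta=-\frac{2k+1}{2(k+2)},\qquad \beta-\alpha=\frac{3k}{4(k+1)(k+2)}\neq0 .
\]
Furthermore, $Z=YZ_1=Z_0+O(v^m)$ with $Z_0\ne0$. Continuation around $\bar t_1$ changes the sign of $Z$ and fixes $W$. Hence the following argument applies to each of the two functions $h=h_\pm=b\pm Z_0a$.

Suppose that $dh\wedge d\bar a\ne0$ at $o$. Consider the solution of (\ref{pencil}) that passes through $o$ at $v=\varepsilon$, and parameterize it by $\tau=v/\varepsilon$. The first equation in (\ref{line}) does not depend on the parameter, and primes now refer to $\tau$. The system reads
\[
h=\const+O(\varepsilon^m),\qquad \bar a\,\tau^k=\const+O(\varepsilon^{-k}),
\]
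with error terms holomorphic in $\varepsilon^{1/2}$ and $\tau$. Its solution differs by $O(\varepsilon^{3/2})$ from the curve $h=\const$, $\bar a\tau^k=\const$. On that curve $a\tau^m$ is proportional to $f=a\,\bar a^{-m/k}$. So, up to a factor independent of $\tau$,
\[
p=f(\tau)\,(1+\alpha\varepsilon\tau)+O(\varepsilon^{3/2}).
\]
Let $w$ be the second constant in (\ref{pencil}); it is of order $\varepsilon^k$. Then $q=(w-\bar b)W_1/W$. Up to an affine transformation independent of $\tau$,
\[
q=\tau+\varepsilon^{1/2}D(\tau)+\beta\varepsilon\tau^2+O(\varepsilon^{3/2}).
\]
The term with $D$ comes from $\bar b/(\varepsilon w)$, and $D=0$ unless $m=2$.

We evaluate $p'q''=q'p''$ at $\tau=1$. The leading order gives $f''=0$. What remains is
\[
\varepsilon^{1/2}f'D''+2\varepsilon(\beta-\alpha)f'=O(\varepsilon^{3/2}),
\]
so $f'=0$. We have shown that at every point of $S$, and for either sign,
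\begin{equation}\label{alt}
dh_\pm\wedge d\bar a=0\qquad\mbox{or}\qquad dh_\pm\wedge df=0 .
\end{equation}

Note that $df\ne0$, because $|m/k|\neq1$ and $da\neq0$. At a point with $da\wedge d\bar a=0$, the form $df$ is a non-zero multiple of $d\bar a$, and (\ref{alt}) contradicts (\ref{nondeg}). So $da\wedge d\bar a\ne0$, and $d\log\bar a$, $d\log f$ have dual complex vector fields $\pd_1,\pd_2$, which commute. On a smaller open set, each of $h_\pm$ is annihilated by $\pd_1$ or by $\pd_2$. Hence $\pd_1\pd_2$ annihilates $h_+-h_-=2Z_0a$. But $a=f\,\bar a^{m/k}$ gives $\pd_1\pd_2a=(m/k)a\neq0$. This contradiction completes the analysis.

\result{Proposition 4}{If a base law for $\Gamma$ is linear with an inflectional root, then $\Gamma$ contains a curved arc of a power line or of a curve similar to $e^y=\cos x$.}

\subsection*{E. Laws with a third harmonic}

Let $\kappa_3\ne0$. By (\ref{iso}), $I$ depends on $\theta$, so (\ref{JR}) holds. With $d=\deg J$, counting the poles of $I$ gives
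\begin{equation}\label{count}
nd\le3+\mbox{(number of inflectional roots)}\le6 .
\end{equation}

\step{1}{Three elementary forms}
Suppose that along some curve $I$ is a rational function of $P$ of degree at most two, which is real for real $\theta$ and has the values (\ref{iso}). Its poles are real and simple, or there is one double pole, or there are two conjugate poles. Accordingly, integration shows that the curvature is a constant multiple of
\[
|L_1|^\nu|L_2|^{3-\nu},\qquad L_2^3\exp(L_1/L_2),\qquad\mbox{or}\qquad L^\nu\bar L^{\bar\nu}\quad(\mathrm{Re}\,\nu=\tfrac32).
\]
Here $L_1,L_2$ are independent real linear forms in the unit tangent, and $L,\bar L$ are independent complex ones. These expressions are homogeneous of degree three. So they give $\det(\dot z,\ddot z)$ in terms of $\dot z$ for any positively oriented parameter and, up to a constant, in any affine coordinates.

In the first case we obtain $\eta''=\const\cdot|\eta'|^\nu$, whose solutions are power or exponential curves and belong to (a). In the second we obtain $\eta''=\const\cdot e^{\eta'}$, whose solutions are affine images of $\eta=\xi\log\xi$. In the third, the linear map $z\mapsto L(z)$ makes $I$ equal to the constant $-2\,\mathrm{Im}\,\nu$.

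\step{2}{Two poles of $\omega$}
At $P=0$ and $P=\infty$ the operator $\delta$ vanishes. The values of $t$ there are thus zeros of the vector field $R\,\pd_t$, hence constant. They are complex conjugates, and they are distinct by (\ref{iso}). After a complex M\"obius transformation they are $0$ and $\infty$, and $|t|=1$ for real directions.

Now $t$ has a zero of some order $k\le n$ at $P=0$ and a pole of the same order at $P=\infty$. At both points $\delta\log t$ tends to $2ik$. So $\omega$ has simple poles at $t=0$ and $t=\infty$, with the opposite residues $\pm1/(2ik)$.

\step{3}{The case $n\ge2$}
We first show that $\omega$ has no zero. Summing (\ref{orders}) over the preimages of all zeros, of orders $j\geq1$, gives $n\sum(j+1)\le6$. So there is at most one zero, and its order is $1$ or $2$. If $j=2$, equality holds. All roots are then simple and inflectional, and (\ref{orders}) reads $3\mu=2$, which is absurd. If $j=1$, then $\omega$ has exactly one further pole. That pole is simple, yet its residue is zero by Step~2 and the residue theorem, which is absurd as well.

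Hence $\omega=dt/(2ikt)$, and $t=\const\cdot e^{2ik\theta}$ along each path. By (\ref{iso}), the residues of $J\omega$ at the poles of $J$ add up to $3/k$.

If all roots are straight, (\ref{count}) gives $d=1$ and $k\le n\le3$. The curvature of a path is then a constant multiple of $|\cos k(\theta-\theta_0)|^{3/k}$. For $k=1,2$ this is the first case of Step~1. For $k=3$ the curve is a path of a translation invariant law, hence an affine image of a basic curve.

Now suppose that there is an inflectional root, of multiplicity $m$. By (\ref{orders}) and (\ref{res}) it has $\mu=m+1$, and it lies over a simple pole of $J$ at which $J\omega$ has residue $m/(m+1)$. Moreover $n>k$. For otherwise $t=h(z)P^k$, and $\delta\log t=2ik$ would force $h$ to be constant; the root would then be a constant direction, hence straight.

If $d=1$, then $m/(m+1)=3/k$, so $(m,k)$ is $(1,6)$ or $(3,4)$. In both cases $n>k$ contradicts (\ref{count}). If $d\ge2$ and $nd=6$, all three roots are simple and inflectional, with $\mu=2$. They make up the preimage of the poles of $J$, so $n$ is even, and $n=2$. But a rational map of degree two has only two critical points.

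This leaves $n=d=2$ and $k=m=1$. Then $J\omega$ has residues $1/2$ and $5/2$ at the two poles of $J$. These poles cannot be conjugate to each other, so they correspond to real directions. We are again in the first case of Step~1.

\step{4}{The case $n=1$}
Here $t=e^{2i\phi}$ with $\phi=\theta-\psi(z)$. Both $I$ and $\delta\phi=1-X_0\psi/\kappa$ depend on $\phi$ only.

Suppose first that $\psi$ is constant. The poles of $I$ are then constant directions, hence straight roots, and $d\le3$. If $d=3$, they account for all roots with their multiplicities, so $\kappa=K(\theta)/\ell(z)$ for some function $\ell$. Since $I=(K'-X_0\ell)/K$ is independent of $z$, the function $\ell$ is affine, and the law is of type (H1). If $d\le2$, Step~1 applies to all paths at once. In its third case an affine image of the law has constant $I$. Then the paths are ellipses, or the law is of type (H1) by Proposition~3.

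Now suppose that $d\psi\ne0$, and write
\[
\lambda=X_0\psi=\rho\sin(\theta-\chi),\qquad \chi=\psi+\beta ,
\]
where $\rho,\chi,\beta$ are functions of $z$. We claim that $\beta$ is constant. Assume that $d\beta\neq0$. A function of $\phi$ alone cannot have a pole at the variable position $\phi=\beta$. So $Q=\kappa/\lambda$, which depends on $\phi$ only, is a quadratic form in $(\cos\phi,\sin\phi)$. It is not constant, as $\kappa_3\neq0$. Similarly, the function
\[
N=QI-Q'\,\delta\phi=\frac{X\lambda}{\lambda^2}=\frac{X_0\lambda}{\lambda^2}+Q\,\frac{\lambda_\theta}\lambda
\]
depends on $\phi$ only, so it has at most simple poles at $P=0,\infty$ and no others. Comparing the polar parts, we find $N=Q'/2+N_0$ with a real constant $N_0$. Thus
\begin{equation}\label{hess}
X_0\lambda=\lambda\,(N\lambda-Q\lambda_\theta).
\end{equation}

At $\theta=\chi$ this gives $X_0\chi=0$. So the level curves of $\psi$ are straight lines $-x\sin\chi+y\cos\chi=h$, with $\chi=\chi(\psi)$ and $h=h(\psi)$. With $s=x\cos\chi+y\sin\chi$ we have $1/\rho=\chi's+h'$. Dividing (\ref{hess}) by $\rho\lambda$, we obtain
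\[
-2\chi'\cos(\theta-\chi)-\frac{\chi''s+h''+\chi'^2h}{\chi's+h'}\,\sin(\theta-\chi)=N\sin(\theta-\chi)-Q\cos(\theta-\chi).
\]
At $\theta=\chi$ this gives $\chi'=Q(\beta)/2$. Differentiating with respect to $\theta$ at $\theta=\chi$, clearing the denominator, and comparing the coefficients of $s$ gives $\chi''=(Q'(\beta)/2-N_0)\chi'$. On the other hand $\beta'=\chi'-1$, so $\chi''=Q'(\beta)(\chi'-1)/2$. It follows that $Q'(\beta)=N_0Q(\beta)$ for all $\beta$ in an interval. This is impossible for a non-constant trigonometric polynomial, and the claim is proved.

Consequently $\kappa=\rho(z)K(\phi)$ with a constant cubic form $K$. Since $I$ and $\delta\phi$ depend on $\phi$ only, so does $X_0\rho/\rho^2$. For $E=e^{i\psi}/\rho$ there are therefore complex constants $A,B$ with
\[
X_0\log E=\rho\,(Ae^{i\phi}+Be^{-i\phi}),\qquad\mbox{that is,}\qquad E_z=A,\quad E_{\bar z}=BE/\bar E .
\]
Equality of the mixed derivatives gives $B(A-\bar B)=0$. If $A=\bar B$, then $d\log E$ is real and $\psi$ is constant, contrary to our assumption. So $B=0$ and $E=A(z-z_0)$ with $A\ne0$, and the law is of type (H2).

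\result{Proposition 5}{If a base law for $\Gamma$ has $\kappa_3\neq0$, then after shrinking it is homogeneous, or $\Gamma$ contains a curved arc from (a) or (b).}

% ----------------------------------------------------------------------
\section*{References}
\small
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item Beltrami, E. (1865). Risoluzione del problema: riportare i punti di una superficie sopra un piano in modo che le linee geodetiche vengano rappresentate da linee rette. {\it Annali di Matematica Pura ed Applicata}, {\it 7}, 185--204.
\item Bryant, R. L., Dunajski, M., \& Eastwood, M. (2009). Metrisability of two-dimensional projective structures. {\it Journal of Differential Geometry}, {\it 83}, 465--499.
\item Bryant, R. L., Manno, G., \& Matveev, V. S. (2008). A solution of a problem of Sophus Lie: Normal forms of two-dimensional metrics admitting two projective vector fields. {\it Mathematische Annalen}, {\it 340}, 437--463. Numbering as in arXiv:0705.3592.
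\item Ehm, W., \& Wackermann, J. (2012). Modeling geometric--optical illusions: A variational approach. {\it Journal of Mathematical Psychology}, {\it 56}, 404--416.
\item Ehm, W., \& Wackermann, J. (2016). Geometric--optical illusions and Riemannian geometry. arXiv:1610.02227.
\item Hering, E. (1861). {\it Beitr\"age zur Physiologie, I}. Leipzig: Engelmann.
\item Kasner, E. (1905). Surfaces whose geodesics may be represented in the plane by parabolas. {\it Transactions of the American Mathematical Society}, {\it 6}, 141--158.
\item Khovanskii, A. G. (1980). Rectification of circles. {\it Sibirskii Matematicheskii Zhurnal}, {\it 21}, 221--226.
\item Liouville, R. (1889). Sur les invariants de certaines \'equations diff\'erentielles et sur leurs applications. {\it Journal de l'\'Ecole Polytechnique}, {\it 59}, 7--76.
\item Morales Ruiz, J. J. (1999). {\it Differential Galois theory and non-integrability of Hamiltonian systems}. Basel: Birkh\"auser.
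\item Orbison, W. D. (1939). Shape as a function of the vector-field. {\it American Journal of Psychology}, {\it 52}, 31--45.
\item Rojas, R. (2014). The straight line, the catenary, the brachistochrone, the circle, and Fermat. arXiv:1401.2660.
\item Segre, B. (1949). Geometria non euclidea ed ottica geometrica, I, II. {\it Atti della Accademia Nazionale dei Lincei, Rendiconti} (8), {\it 7}, 16--26.
\item Timorin, V. (2011). Planarizations and maps taking lines to linear webs of conics. arXiv:1108.1612.
\item van der Put, M., \& Singer, M. F. (2003). {\it Galois theory of linear differential equations}. Berlin: Springer.
\end{list}

\end{document}
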